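\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\PL}{\ensuremath{\mathit{PTLTL}^{FO}}}
\newcommand{\prev}{\mathbf{X}^{-1}}
\newcommand{\once}{\mathbf{F}^{-1}}
\newcommand{\since}{\mathbin{\mathbf{S}}}
\newcommand{\ssince}{\mathbin{\mathbf{S}'}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\now}{\mathsf{now}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\letin}[3]{\mathsf{let}\ #1=#2\ \mathsf{in}\ #3}

\title{A Kamp theorem for bounded-memory monitoring\\ of trace-like histories with equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A history-based access control policy can be given by a formula or by a monitor. The policy language \PL{} of Bauer, Gor\'e and Tiu is a very restricted way of writing formulae: it only looks backwards, and it only quantifies over the parameters of the session it is looking at. We show that it nevertheless expresses every first-order property that can be monitored with bounded memory. The setting is that of trace-like histories, in which a predicate occurs at most once per session, and bounded memory means a deterministic register automaton that compares values for equality only. A property recognised by such an automaton is definable in \PL{} if and only if it is first-order definable, if and only if its minimal automaton is counter-free. The condition is decidable. For these properties, future operators, quantifiers over times, extended guards and interpreted functions can therefore all be eliminated. Without the bound on memory, expressive completeness fails.
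\end{abstract}

\section{Introduction}

A trading platform that decides whom to trust from past transactions cannot afford to reread them at every request. It runs a \emph{monitor}, which updates a summary of the history as each session arrives. In the best case the summary consists of a finite control state and a fixed number of values, such as user names or item numbers, however long the history is and however many users appear in it. The policy itself is more easily read and audited as a formula. One would like to know that the policy language is able to describe the monitors that one is willing to run.

For propositional events the answer is classical. Kamp's theorem \cite{kamp} and the results of Sch\"utzenberger, McNaughton and Papert \cite{schutz,mp} show that past-time temporal logic, first-order logic and counter-free automata define the same properties. This is the standard justification for the choice of temporal operators. It is lost when events have parameters, since first-order temporal logic is weaker than first-order logic with explicit times \cite{ahv}.

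We consider the language \PL{} of Bauer, Gor\'e and Tiu \cite{bgt}. Two decisions in its design make it an unlikely candidate for a completeness theorem.
\begin{description}
\item[\normalfont\itshape Pure past:] Evaluation starts at the latest session and never moves forwards.
\item[\normalfont\itshape Guarded quantifiers:] A variable can only be bound to a parameter of the session under evaluation. A value picked up in the past can thus be looked for only in sessions that are no later. There is no construct for saying that it never occurs again.
\end{description}
Those authors also propose more liberal guards, while remarking that they had not needed them in practice, and they leave efficient online monitors to future work. We show that these two topics are connected. \emph{On trace-like histories, every first-order property that has a deterministic register monitor over equality is already definable in the basic language.} Three aspects of the result deserve mention.
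\begin{itemize}
\item The first-order description may quantify over times and over all values of the history, and may use arbitrary interpreted functions and relations. The resulting policy uses equality, ``previous'', ``since'' and basic guards.
\item The monitors that can be written as policies are characterised exactly: their minimal form has no counter. This can be decided.
\item The translation removes recursion through data. A monitor chooses what to store according to what it has stored, to an unbounded depth. We show that the memory of a counter-free monitor can be recovered by a fixed number of nested look-ups in the past.
\end{itemize}

The proof locates the actual run of the monitor by comparing it with hypothetical runs, started at other times in other states. If some hypothetical run keeps replacing its values, then no other run can keep imitating it with different values, as this would produce a counter. The main difficulty is that a guarded formula has no direct way to check that a hypothetical run exists. We let it find runs that forget some of their values instead, and we arrange that any one real run is affected by only a small fraction of them.

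Section~\ref{sec:defs} fixes the notation and Section~\ref{sec:examples} gives examples. The main theorem is stated in Section~\ref{sec:main}. Section~\ref{sec:pointers} adds look-up terms to the language without changing its power, Section~\ref{sec:search} uses them to search for runs, and Section~\ref{sec:simple} completes the proof. Earlier work is discussed in Section~\ref{sec:conc}. The more technical proofs are deferred to the Appendix.

\section{Policies and monitors: definitions and notation}
\label{sec:defs}

Fix finitely many predicate symbols and a countably infinite set $D$ of \emph{values}.

\begin{defn}
An \emph{event} is an expression $p(c_1,\dots,c_n)$ with $c_i\in D$. A \emph{session} is a set of events in which each predicate symbol occurs at most once. A \emph{history} is a nonempty finite list $h=h_1\cdots h_{|h|}$ of sessions. A \emph{property} is a set of histories.
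\end{defn}

These are the \emph{trace-like} histories of \cite{bgt}, and they include the usual data words. A value \emph{occurs in} an interval of times if it is a parameter of $h_t$ for some $t$ in that interval.

We use \PL{} with equality as its only interpreted symbol:
\[
\psi ::= p(\vec x)\mid x=y\mid \psi\land\psi\mid\neg\psi\mid\prev\psi\mid\psi\since\psi\mid\forall\vec x:p.\,\psi .
\]
At time $t$, the formula $\prev\psi$ holds if $t>1$ and $\psi$ holds at $t-1$. The formula $\psi_1\since\psi_2$ holds if $\psi_2$ holds at some $u\le t$ and $\psi_1$ holds throughout $(u,t]$. The quantifier ranges over the tuples $\vec c$ with $p(\vec c)\in h_t$. Its dual is $\exists\vec x:p$, and $\once\psi$ abbreviates $\top\since\psi$. A closed formula defines the set of histories at whose last session it holds.

By \emph{first-order logic} we mean the two-sorted logic with variables for times, compared by $<$, and variables for the values occurring in the history. Its other atoms are ``$p(\vec s)\in h_t$'' and $R(\vec s)$, where the terms $\vec s$ and the relation $R$ may use any fixed functions and relations on $D$. It contains \PL{}, its extension by future operators, and its extension by the positive guards of \cite{bgt}.

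A \emph{renaming} is a permutation of $D$ that moves finitely many values. A set $C\subseteq D$ \emph{supports} an object if every renaming that fixes $C$ pointwise fixes the object. An object $q$ with a finite support has a least one, $\supp q$, and $\supp(\pi q)=\pi(\supp q)$ for every renaming $\pi$ \cite{bkl}.

\begin{defn}
A \emph{register monitor} is a deterministic automaton over sessions with the following properties. Renamings act on its state set $Q$, with finitely many orbits. Every state has a finite support. The initial state, the set of accepting states and the transition function $(q,a)\mapsto q\cdot a$ are invariant under renamings.

A \emph{counter} of length $n\ge2$ consists of $n$ distinct states that are permuted cyclically by some list of sessions. A monitor without counters is \emph{counter-free}.
\end{defn}

This is the standard abstract form of deterministic finite-memory automata \cite{kf,bkl}. Every register monitor has an equivalent \emph{minimal} one, in which all states are reachable and pairwise distinguishable, and which can be computed. Every power $Q^n$ has finitely many orbits. See \cite{bkl} for these facts.

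A state $q$ \emph{holds} the values in $\supp q$. Throughout, $k\ge1$ bounds their number. Every value held by $q\cdot a$ is held by $q$ or occurs in $a$. Choose a state $q_o$ in each orbit $o$ and an enumeration $\vec c_o$ of its support. We call $(o,\pi\vec c_o)$ a \emph{code} of $\pi q_o$, with \emph{label} $o$. Equality of states and the transition function are determined by the labels, the predicates in the session, and the equalities among the entries of codes and the parameters of the session.

\begin{defn}
A \emph{run} over an interval $[s,e]$ of a history is a sequence of states $\rho_s,\dots,\rho_e$ with $\rho_t=\rho_{t-1}\cdot h_t$ for $s<t\le e$. The state $\rho_s$ is arbitrary. We write $\rho[s',e']$ for a restriction. A value held by $\rho$ is \emph{idle} for $\rho$ if it does not occur in $[s,e]$. The \emph{actual run} lists the states reached from the initial state.
\end{defn}

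Idle values are held by $\rho_s$, so there are at most $k$ of them.

We use three classical facts about words over a finite alphabet \cite{kamp,schutz,mp,dg}. In a counter-free finite automaton, the words leading from one given state to another form a first-order definable set. The truth value of a first-order sentence on $uw^iv$ is eventually constant in $i$. On nonempty words, every first-order sentence is equivalent to a propositional formula in $\prev$ and $\since$, evaluated at the last position.

\section{Some example properties}
\label{sec:examples}

In these examples every session contains one event.

\textbf{Sealed offers.}
An item has one owner, named in the first session. The event $\mathit{offer}(a,b,c)$ says that $a$ offers the item to $c$ under the ticket $b$, and $\mathit{settle}(b)$ redeems a ticket. The first offer by the owner takes the monitor from $\mathit{own}(a)$ to $\mathit{pending}(b,c)$. A further offer with the ticket $b$ is then an error, and all other offers are ignored. The event $\mathit{settle}(b)$ takes $\mathit{pending}(b,c)$ to $\mathit{own}(c)$. Any other settlement is an error, and errors are permanent.

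The monitor computes each owner from the previous one. It is nevertheless counter-free: after two settlements all error-free runs have merged, and without a settlement no run returns to a state that it has left. A formula avoids the recursion by a look-up. In an error-free history, $x$ becomes the owner at a settlement exactly when
\[
\exists b:\mathit{settle}.\ \bigl(\neg\exists(a,b',c):\mathit{offer}.\ b'=b\bigr)\since\bigl(\exists(a,b',c):\mathit{offer}.\ b'=b\land c=x\bigr).
\]
The ticket that identifies the relevant offer is revealed only after arbitrarily many offers have been made.

\textbf{Delegation.}
The event $\mathit{pass}(a,c)$ moves a right to $c$ if $a$ has it, and does nothing otherwise. Only the holder may use the right. One register suffices, but $\mathit{pass}(a,c)\,\mathit{pass}(b,a)\,\mathit{pass}(c,b)$ exchanges the holders $a$ and $b$. This is a counter, and the property is not first-order definable.

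\textbf{Repeated baskets.}
A history lists baskets of items, separated by an end marker. It is a first-order property that the last basket contains the same items as some earlier basket. Over $n$ items, a monitor must distinguish doubly exponentially many histories, one for each family of baskets. A \PL{} formula distinguishes only $2^{n^{O(1)}}$, since the current truth values of its subformulae, under all assignments of the $n$ items, determine its future behaviour (cf.\ \cite{chomicki,ahv}). So the property is not definable in \PL{}, and a completeness theorem needs some restriction on memory.

\section{Expressive completeness of \PL{}}
\label{sec:main}

\begin{thm}
\label{thm:main}
Let $L$ be a property of trace-like histories that is recognised by a register monitor. The following are equivalent:
\begin{enumerate}
\item $L$ is definable in \PL{}, with equality as the only interpreted symbol;
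\item $L$ is definable in first-order logic;
\item the minimal monitor of $L$ is counter-free.
\end{enumerate}
\end{thm}

Clearly (1) implies (2). Suppose that $w$ moves a state $q$ around a counter of the minimal monitor. Let $u$ lead to $q$, and let $v$ distinguish $q$ from $q\cdot w$. Membership of $uw^iv$ in $L$ is then not eventually constant. For $i\ge1$ these histories have the same finite sets of sessions and of values, so on them a first-order sentence reduces to one over a finite alphabet. Hence (2) implies (3). The next three sections prove that (3) implies (1), by an effective construction.

\begin{cor}
\label{cor:dec}
Given a register monitor, one can decide whether its property is definable in \PL{}, and construct a defining formula if it is.
\end{cor}

From now on we fix a counter-free register monitor.

\section{Extending \PL{} with pointers}
\label{sec:pointers}

It is convenient to work in a larger language. Each session $h_t$ receives an extra event $\mathit{time}(t)$, whose parameter belongs to a second sort. We allow finitely many constants, denoting distinct elements that do not occur in the history. In each sort the constant $\bot$ stands for ``undefined''. \emph{Pointers} are the terms
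\[
\theta ::= x\mid c\mid\now\mid p.i\mid \mathsf{if}\ \psi\ \mathsf{then}\ \theta\ \mathsf{else}\ \theta\mid\last(\psi,\theta)\mid\letin{x}{\theta}{\theta},
\]
and formulae are extended by $\letin{x}{\theta}{\psi}$. Here $p.i$ is the $i$-th parameter of $p$ in the current session, and $\last(\psi,\theta)$ is the value that $\theta$ had at the latest strictly earlier time at which $\psi$ held. Both default to $\bot$. The construct $\mathsf{let}$ binds $x$ to the \emph{current} value of $\theta$, which stays fixed while the body looks into the past. An atom with pointers as arguments abbreviates the corresponding $\mathsf{let}$. We write $\theta(t)$ for the value of $\theta$ at time $t$.

\begin{lem}
\label{lm:elim}
Every closed formula of the extended language is equivalent to a \PL{} formula.
\end{lem}

``Formula'' will now refer to the extended language. We can evaluate a pointer at an earlier time given by another pointer, or at the first time at which a formula held. We can also compare two times, provided one of them is not in the future, since $y<y'$ is then expressed by $\once(\now=y\land\neg\once\now=y')$.

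Finite information is coded by constants. A tuple of pointers can thus describe a state, or a list of bounded length, and we call such a tuple a pointer too. Lists may have repetitions, and fractions of a list are counted with multiplicity. \emph{All formulae and pointers may have additional free variables, called parameters. All statements are uniform in the history and in the values of the parameters.}

The language has no quantifier over past times. A set of times that has always been small can nevertheless be listed.

\begin{lem}
\label{lm:list}
Suppose that a formula defines at each time $t$ a set $A_t$ of times, with $A_t\subseteq A_{t-1}\cup\{t\}$ and $A_0=\emptyset$. For every $M$ there are pointers $s_0,\dots,s_M$ whose values at $t$ include all of $A_t$, provided that $|A_u|\le M$ for all $u<t$.
\end{lem}
\begin{proof}
Let $s_0=\now$ and $s_{i+1}=\last(\text{``}s_0,\dots,s_i\in A\text{''},s_i)$. By induction on time, the defined values are strictly decreasing in $i$. If $|A_{t-1}|\le M$, there is therefore a least $i\le M$ with $s_i(t-1)\notin A_{t-1}$. At time $t$ the old values of $s_0,\dots,s_{i-1}$ move up by one place, $s_0$ becomes $t$, and $s_{i+1},\dots,s_M$ are unchanged. Only $s_i(t-1)$ is lost.
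\end{proof}

A list $U$ of value pointers \emph{covers} a run $\rho$ if $\supp\rho_t\subseteq U(t)$ at every time of the run. Covered runs can be handled by the propositional theory.

\begin{lem}
\label{lm:track}
Let $U$ be a list of value pointers.
\begin{enumerate}
\item[(a)] There are state pointers $P_1,\dots,P_m$ such that every run covered by $U$ splits into at most $m$ consecutive stretches, on each of which it equals one of the $P_i$.
\item[(b)] If $U$ has no parameters and covers the actual run on every history, then the property of the monitor is defined by a closed formula.
\end{enumerate}
\end{lem}

It remains to find a list as in (b).

\section{Searching for runs}
\label{sec:search}

We reserve constants $\star_1,\dots,\star_k$, and constants $\gamma_1,\gamma_2,\dots$ called \emph{ghosts}. Runs denoted by $\rho$ hold no constants other than the $\star_i$.

We first weaken the notion of cover. A run may have a bounded number of exceptional values, and each of them may be used as an argument of pointers until its last occurrence.

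\begin{defn}
A \emph{scheme} consists of a number $n$ and a list $U$ of value pointers with distinguished variables $\vec z$. A run $\rho$ over $[s,e]$ is \emph{simple} for the scheme if there is a set $Z$ of at most $n$ values with the following property. For every $t\in[s,e]$, each value held by $\rho_t$ lies in $Z$, or lies in $U(t)$ for some choice of $\vec z$ among $\bot$ and the elements of $Z$ that occur in $[t,e]$. A run is \emph{tame} if all its restrictions are simple.
\end{defn}

Taking unions of the lists $U$ and of the sets $Z$ gives the following rule.

\begin{quote}
\emph{Gluing.} Suppose that $[s,e]$ is a union of boundedly many intervals, on each of which $\rho$ is simple for a given scheme. Then $\rho$ is simple for a scheme that depends only on the bound and the given schemes. The same holds for tame runs. In the case of simple runs, the scheme of an interval $[s',e']$ may have extra parameters, provided their values are $\bot$ or occur in $[e',e]$: we add those values to $Z$.
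\end{quote}

We write $\rho^\star$ for a run obtained from $\rho$ by renaming its idle values injectively to constants $\star_i$. We assume that every scheme lists these constants. Then $\rho^\star$ is simple on every interval on which $\rho$ is.

\subsection*{Queries}

A formula can walk backwards through boundedly many times, picking up values as it goes. We would also like to demand that some of these values never occur again.

\begin{defn}
A \emph{query} consists of tuples of variables $\vec x_1,\dots,\vec x_n$, tuples of pointers $\vec\theta_1,\dots,\vec\theta_n$, and formulae $\psi_1,\dots,\psi_{n-1},\chi$. The pointers $\vec\theta_i$ and the formula $\psi_i$ may mention $\vec x_j$ only for $j>i$. Some value variables are declared \emph{watched}.

A \emph{solution} ending at $e$ is a sequence of times $t_1\le\dots\le t_n=e$ such that, when $\vec x_i$ is given the value $\vec\theta_i(t_i)$ for $i=n,\dots,1$, each $\psi_i$ holds throughout $(t_i,t_{i+1}]$ and $\chi$ holds at $t_1$. It \emph{starts} at $t_1$.

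A watched variable in $\vec x_i$ \emph{reappears} at the first time $v>t_i$ at which its value occurs, if there is one. The solution is \emph{genuine} if no watched variable reappears by time $e$. A sequence $(H_t)$ of sets of at most $k$ values \emph{obstructs} the solution if some watched variable in some $\vec x_i$ reappears at a time $v\le e$, and its value lies in $H_t$ for all $t\in[t_i,v)$.
\end{defn}

We do not test for genuine solutions. The following substitute is the main technical tool.

\begin{lem}
\label{lm:query}
For every query and every $\varepsilon>0$ there is a pointer that, at each time $e$, is either undefined or gives a list of fixed length of solutions ending at $e$, such that:
\begin{enumerate}
\item[(i)] every sequence $(H_t)$ obstructs at most a fraction $\varepsilon$ of the list;
\item[(ii)] if a genuine solution starts at $s$ and ends at $e$, then the list is defined and all its members start at or after $s$.
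\end{enumerate}
\end{lem}

The idea is to keep checking partial solutions for as long as there are few of them. When there are many, they are pooled, and we stop checking the variables on which they differ. No set of $k$ values can then contain more than a small share of the unchecked values.

\subsection*{Forgetful runs}

\begin{defn}
A \emph{forgetful run} $\sigma$ over $[s,e]$ is a sequence of states together with \emph{cuts} $(z_1,a_1),\dots,(z_m,a_m)$. The $z_j$ are distinct values, none of them a ghost or a $\star_i$, and $a_j\in[s,e]$. The state $\sigma_s$ holds no ghost, and
\[
\sigma_{t+1}=(\kappa_t\sigma_t)\cdot h_{t+1},
\]
where $\kappa_t$ swaps $z_j$ with $\gamma_j$ for all $j$ with $a_j=t$.

Let $\delta$ map each $\gamma_j$ to $z_j$ and fix all other values. Let $v_j$ be the first time in $(a_j,e]$ at which $z_j$ occurs, or $\infty$ if there is none. A run $\rho$ defined throughout $[s,e]$ \emph{obstructs} $\sigma$ if, for some $j$, we have $v_j<\infty$ and $\rho_{v_j-1}$ holds $z_j$.
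\end{defn}

A forgetful run fails to recognise a value after cutting it. A run that does not obstruct it cannot tell the difference.

\begin{lem}
\label{lm:real}
If $\rho$ does not obstruct $\sigma$, then there are runs $\sigma'$ and $\rho'$ over $[s,e]$, on a common history, with the following property. For every $t$, each of $\sigma'_t$ and $\rho'_t$ is obtained from $\sigma_t$ and $\rho_t$, respectively, by swapping $z_j$ with $\gamma_j$ for some of the $j$ with $a_j<t$.
\end{lem}
\begin{proof}
Let $\tau_t$ be the product of the swaps with $a_j<t$, and $\pi_t$ the product of those with $v_j\le t$. Since $z_j$ does not occur strictly between $a_j$ and $v_j$, we have $\tau_th_t=\pi_th_t$. Take these as the sessions $h'_t$ of the new history, and put $\sigma'_t=\tau_t\sigma_t$ and $\rho'_t=\pi_t\rho_t$.

Since $\tau_{t+1}\kappa_t=\tau_t$, we get $\sigma'_{t+1}=\sigma'_t\cdot h'_{t+1}$. If $v_j=t+1$, then $\rho_t$ holds neither $z_j$ nor $\gamma_j$. Hence $\pi_{t+1}\rho_t=\pi_t\rho_t$, and $\rho'_{t+1}=\rho'_t\cdot h'_{t+1}$.
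\end{proof}

Fix a number $K$ and a tuple $\vec\theta$ of pointers. A \emph{report} of a forgetful run $\sigma$ over $[s,e]$ consists of:
\begin{itemize}
\item the times $s$ and $e$, and \emph{marks} $u_1,\dots,u_K\in[s,e]$;
\item the tuples $\vec\theta(u_l)$;
\item the state $\delta(\sigma_y)$, for each time $y\in[s,u_l]$ appearing in $\vec\theta(u_l)$.
\end{itemize}
We require that $\delta$ be injective on each such $\supp\sigma_y$, and that $a_j\ge u_l$ whenever $z_j$ appears in $\vec\theta(u_l)$. An ordinary run has reports too, as a forgetful run without cuts. A \emph{test} is a condition on reports that depends only on the order of the times in the report, the labels of its states, and the equalities among its values and the constants.

\begin{lem}
\label{lm:search}
Fix a scheme, $K$, $\vec\theta$, a test and $\varepsilon>0$. There is a pointer that, at each time $e$, is either undefined or gives a list of fixed length of reports that pass the test. These are reports of forgetful runs ending at $e$, and:
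\begin{enumerate}
\item[(i)] every run $\rho$ defined throughout their domains obstructs at most a fraction $\varepsilon$ of them;
\item[(ii)] the list is defined, and all its forgetful runs start at or after $s$, whenever some simple run $\rho$ over $[s,e]$ has a report that passes the test and every idle value of $\rho$ is a $\star_i$ or appears in one of the $\vec\theta(u_l)$.
\end{enumerate}
\end{lem}

A first consequence is that simple runs can be followed forwards.

\begin{lem}
\label{lm:follow}
For every scheme there is a list $F$ of value pointers, with a time $y$ and a state $p$ as extra parameters, such that $\supp\rho_t\subseteq F(t)$ for every simple run $\rho$ over $[y,t]$ with $\rho_y=p$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lm:search} with $K=1$, $\vec\theta=(y,\now,p)$ and $\varepsilon=1/2$. The test is that $s=y$, that $u_1=e$, and that the state reported at $y$ is $p$. Let $F$ list all values in all the reports.

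By (ii) the list of reports is defined at $t$. By (i) it contains a report of some $\sigma$ that $\rho$ does not obstruct. The runs $\sigma'$ and $\rho'$ of Lemma~\ref{lm:real} both begin with $p$, so they are equal. Applying $\delta$ gives $\supp\rho_t=\delta(\supp\sigma_t)\subseteq F(t)$.
\end{proof}

\section{Every run is simple}
\label{sec:simple}

Two states $p$ and $q$ are \emph{twins} if they have codes with the same label that agree on some set of coordinates, while their remaining entries form disjoint nonempty sets. The \emph{petal} of $p$ is $\supp p\setminus\supp q$. Twins are exchanged by a renaming that moves only their petals.

\begin{lem}
\label{lm:twins}
There is a number $B$ such that no two runs on a common history are twins at $B$ times with the petals of the first run pairwise disjoint. This needs only the absence of counters of length two.
\end{lem}
\begin{proof}
Let $B=2kN+1$, where $N$ is the number of orbits of $Q^2$. If the claim fails, then $2k+1$ of the pairs of states lie in one orbit $O$. Let lists of sessions act on pairs componentwise. Reachability within $O$ is symmetric. Indeed, if $x$ reaches $\pi x$, then $\pi^ix$ reaches $\pi^{i+1}x$, and $\pi$ has finite order. So the $2k+1$ pairs lie in one equivalence class $E\subseteq O$.

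Every member of $E$ determines $E$ in a way that commutes with renamings. Hence $E$ has a least support $T$, of size at most $2k$. Let $(p,q)\in E$ be twins, exchanged by a renaming $\pi$ that moves only their petals. Then $\pi E$ is the class of $(q,p)$, so it consists of the reversals of the pairs in $E$. This set has the same supports as $E$, whence $\pi T=T$.

Suppose that $T$ misses the petal of $p$. Then it misses that of $q$ too, so $\pi$ fixes $T$ pointwise and $\pi E=E$. Thus $(p,q)$ reaches $(q,p)$, which is a counter. Therefore $T$ meets each of $2k+1$ disjoint petals, a contradiction.
\end{proof}

Our induction is on the number of values of a run that remain unaccounted for at a nearby, definable time.

\begin{defn}
A \emph{probe} consists of a list $Y$ of time pointers, a list $V$ of value pointers, and a scheme. A run $\rho$ over $[s,e]$ is \emph{$d$-admissible} for the probe if, for every $t\in[s,e]$, one of the following holds:
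\begin{enumerate}
\item[(A1)] $\rho[s,t]$ is tame;
\item[(A2)] there is $y\in Y(t)\cap[s,t]$ such that $\rho[y,t]$ is tame, and at most $d$ values of $\rho_y$ are neither in $V(t)$ nor idle for $\rho$.
\end{enumerate}
Here ``tame'' refers to the scheme of the probe.
\end{defn}

A restriction of a $d$-admissible run is $d$-admissible. Its idle values include those of the whole run that it still holds, and if $y$ precedes its start, then (A1) applies.

\begin{prop}
\label{pr:probe}
For every probe and every $d$, there is a scheme for which all $d$-admissible runs are simple.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{pr:probe}]
Take $Y=(\now)$, $V$ empty, and a scheme with $n=k$. Every run is $k$-admissible, so there is one scheme for which every run is simple. The state of the actual run at time $1$ is given by a pointer. Substituting it into Lemma~\ref{lm:follow}, with $y=1$, gives a list without parameters that covers the actual run. Lemmas~\ref{lm:track}(b) and~\ref{lm:elim} finish the proof.
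\end{proof}

We prove Proposition~\ref{pr:probe} by induction on $d$.

Let $d=0$. The times satisfying (A1) form an initial segment, on which $\rho$ is simple. At any other time $t$, the state $\rho^\star_y$ holds only values from $V(t)$ and constants $\star_i$. The pair $(y,\rho^\star_y)$ is therefore given by one of finitely many pointers. Substituting them into Lemma~\ref{lm:follow} gives a fixed list that contains $\supp\rho^\star_t$. We put the idle values into $Z$ and glue.

Now let $d\ge1$, assume the proposition for $d-1$ and all probes, and fix a probe.

A \emph{kind} consists of a member $y$ of $Y$, a label, and an assignment of members of $V$ or constants $\star_i$ to all but exactly $d$ coordinates of that label. There are finitely many kinds. A run \emph{has} this kind at $t$ if it is defined at time $y(t)\le t$, and its state there has a code with the given label that agrees with the assignment evaluated at $t$. The other $d$ entries of the code are its \emph{free values}.

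\begin{defn}
An \emph{$(r,\varepsilon)$-sieve} consists of an interval $I$, a finite set $X$ of values, and a nonempty list of pairs $(t,A)$, where $t\in I$ and $A$ is a set of $r$ kinds. A run \emph{hits} $(t,A)$ if it has at $t$ some kind in $A$ with all free values outside $X$. We require that every run $\rho$ defined throughout $I$ hit at most a fraction $\varepsilon$ of the list. The sieve \emph{starts} at $\min I$.
\end{defn}

\begin{lem}
\label{lm:sieve}
For every $r$ and every $0<\varepsilon\le1$ there are a pointer $S$ and a scheme such that:
\begin{enumerate}
\item[(a)] $S(t)$ is undefined, or is an $(r,\varepsilon)$-sieve of fixed length with its interval in $[1,t]$;
\item[(b)] once defined, $S$ stays defined, and its start never decreases;
\item[(c)] a $d$-admissible run over $[s,e]$ is simple, unless $S(e)$ is defined and starts at or after $s$.
\end{enumerate}
\end{lem}

If $r$ exceeds the number of kinds, there are no sieves. Part (c) is then Proposition~\ref{pr:probe} for $d$, so it remains to prove the lemma.

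\begin{proof}
We use induction on $r$. For $r=0$, let $S(t)$ have the interval $[t,t]$, the set $X=\emptyset$ and the list $(t,\emptyset)$.

To pass to $r+1$, take the pointer $S$ for $r$ and $\varepsilon/6$. Repeating its list if necessary, assume that the list has even length $2N$. Write $X(u)$ for the set of values of $S(u)$. Let $K\ge3B/\varepsilon$, with $B$ from Lemma~\ref{lm:twins}.

Let $\rho$ be a $d$-admissible run over $[s,e]$. A \emph{selection} at $u\in[s,e]$ requires that $S(u)$ start at or after $s$. It consists of $N$ of the pairs $(t,A)$ of $S(u)$ and, for each of them, a kind outside $A$ that $\rho^\star$ has at $t$, with a witnessing code. Its \emph{values} are all the free values involved. Call $\rho$ \emph{rich} if it has $K$ selections with pairwise disjoint sets of values.

\medskip\noindent\emph{Step 1: admissible runs that are not rich are simple.}
Take a maximal family of selections with pairwise disjoint sets of values, and let $W$ be the union of these sets. Then $|W|\le KNd$, and every selection has a value in $W$.

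We claim that there is a scheme, independent of $\rho$, such that for every $u\in[s,e]$ one of the following holds:
\begin{itemize}
\item $\rho[s,u]$ is tame;
\item there are a pair $(t,A)$ in $S(u)$ and a time $y\in Y(t)\cap[s,t]$ such that $\rho[y,u]$ is tame, and at most $d-1$ values of $\rho_y$ are neither idle nor in $V(t)\cup X(u)\cup W$.
\end{itemize}
If $S(u)$ is undefined or starts before $s$, the first alternative follows from (b) and (c). Otherwise let $S(u)$ start at $b\ge s$. By (b) and (c), the run is tame on $(b,u]$, and so by gluing on $[b,u]$. Apply admissibility at each time $t$ listed in $S(u)$. If (A1) holds at one of them, gluing gives the first alternative. Otherwise (A2) supplies a time $y$ for each of them, and $\rho[y,u]$ is tame by gluing.

Suppose that the second alternative fails. Then each such $\rho_y$ has exactly $d$ values that are neither idle nor in $V(t)$, and these lie outside $X(u)\cup W$. Thus at every listed time, $\rho^\star$ has a kind whose free values lie outside $X(u)\cup W$. Since $S(u)$ is a sieve, this kind lies outside $A$ for at least half of the pairs. We obtain a selection with no value in $W$, a contradiction. This proves the claim.

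Form a new probe with the scheme of the claim and with $KNd$ extra value parameters $\vec w$. At time $u$, its times are the members of $Y(t)$ for all $t$ listed in $S(u)$. Its values are those of the corresponding $V(t)$, together with $X(u)$ and $\vec w$.

Split $[s,e]$ into at most $|W|+1$ intervals on which the set $\{w\in W: w\text{ occurs in }[u,e]\}$ does not depend on $u$. On each interval let $\vec w$ list this set, padded with $\bot$. The other elements of $W$ do not occur in the interval, so they are idle for the restricted run if it holds them. By the claim, the restricted run is $(d-1)$-admissible for the new probe. It is simple by the induction hypothesis on $d$. The values $\vec w$ occur at or after the end of the interval, so gluing shows that $\rho$ is simple for a scheme without the parameters $\vec w$.

\medskip\noindent\emph{Step 2: searching for rich runs.}
By Step 1 and gluing, there is a scheme for which every admissible run with no rich proper prefix is simple. Apply Lemma~\ref{lm:search} to this scheme, with $K$ marks and error $\varepsilon/3$. Let $\vec\theta$ consist of $S$, together with $Y(t)$ and $V(t)$ for all $t$ listed in $S$. The test asks for $K$ selections with pairwise disjoint sets of values, one at each mark, where kinds are read from the reported states.

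When the list of reports is defined at time $e$, fix such selections for each report by a finite case distinction. Build the following object:
\begin{itemize}
\item its interval runs from the earliest start of a report to $e$;
\item its set $X$ consists of all values in the reports, and so includes every $X(u_l)$;
\item its list has one entry $(t,A\cup\{\kappa\})$ for each report, each of its $K$ selections, and each of the $N$ selected pairs $(t,A)$, where $\kappa$ is the selected kind.
\end{itemize}

\medskip\noindent\emph{Step 3: this object is an $(r+1,\varepsilon)$-sieve.}
Let $\rho$ be any run defined throughout its interval. It obstructs at most a fraction $\varepsilon/3$ of the reports. Fix a report of a forgetful run $\sigma$ that $\rho$ does not obstruct. Since $S(u_l)$ is an $(r,\varepsilon/6)$-sieve, $\rho$ hits at most a fraction $\varepsilon/3$ of the $l$-th selection through the old sets $A$.

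Suppose that $\rho$ hits an entry of the $l$-th selection through its new kind $\kappa$, and let $y\le u_l$ be the time to which $\kappa$ refers. Then $\rho_y$ and $\delta(\sigma_y)$ have codes with the same label that agree on the assigned coordinates. Their free values are disjoint, because those of $\delta(\sigma_y)$ lie in $X$.

Take $\sigma'$ and $\rho'$ from Lemma~\ref{lm:real}. An assigned entry is a $\star_i$ or appears in $\vec\theta(u_l)$, so it is not cut before $y$. It is therefore the corresponding entry of $\sigma_y$, of $\sigma'_y$ and of $\rho'_y$. The map $\delta$ sends the remaining entries of $\sigma'_y$ and of $\rho'_y$ to the two disjoint sets of free values. Hence $\sigma'_y$ and $\rho'_y$ are twins, and $\delta$ maps the petal of $\sigma'_y$ into the values of the $l$-th selection.

Petals obtained in this way from different selections are disjoint. By Lemma~\ref{lm:twins}, fewer than $B$ of the $K$ selections contain a hit through a new kind. Altogether $\rho$ hits at most a fraction $\varepsilon/3+\varepsilon/3+B/K\le\varepsilon$ of the list.

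\medskip\noindent\emph{Step 4: the new pointer.}
Let $S'(e)$ be a sieve with the latest start among those built at times up to $e$. This is a pointer: take the last time at which a sieve was built whose start is no earlier than that of any previous one. It satisfies (a) and (b).

For (c), let $\rho$ be admissible over $[s,e]$. If it is not rich, it is simple by Step~1. Otherwise let $\bar\rho=\rho[s,e']$ be its shortest rich prefix. Then $\bar\rho^\star$ is simple for the scheme of Step 2, has a report that passes the test, and has only constants $\star_i$ as idle values. By Lemma~\ref{lm:search}(ii), a sieve starting at or after $s$ is built at time $e'$. So $S'(e)$ starts at or after $s$.
\end{proof}

\section{Conclusions and related work}
\label{sec:conc}

On trace-like histories and for register monitors over equality, guarded quantification and the two past operators give all of first-order logic. The restrictions in the language of \cite{bgt} thus cost no expressive power within this class of properties.

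The closest results concern first-order definability of data languages. Boja\'nczyk \cite{boj} proved that a language with an orbit-finite syntactic monoid is first-order definable exactly when the monoid is aperiodic. Colcombet, Ley and Puppis \cite{clp} matched these languages with rigidly guarded first-order logic. Boja\'nczyk and Stefa\'nski \cite{bs} gave a Krohn--Rhodes theorem for the corresponding single-use machines. That class is smaller than the class of register monitors: it excludes even ``the first value occurs again''. For register monitors, Benedikt, Ley and Puppis \cite{blp} decided definability in several variants of first-order logic, and \cite{clp} records the characterisation for first-order logic itself as open. The equivalence of (2) and (3) in Theorem~\ref{thm:main} gives such a characterisation over equality as a by-product. Our subject has been the stronger conclusion (1), which is what requires forgetful runs and Lemma~\ref{lm:query}.

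On data words, \PL{} is the mirror image of future-time LTL with the freeze quantifier and any number of registers \cite{dl}. The theorem therefore also gives expressive completeness of that logic for first-order languages whose reversal has a register monitor. Work on the memory of monitors has mostly gone from formulae to monitors, as in Chomicki's bounded history encoding \cite{chomicki} and the trace-length independent monitors of Du, Liu and Tiu \cite{dlt}. We have gone in the opposite direction.

Several devices in the proof are borrowed. The operator $\last$ is familiar from stream specification languages such as TeSSLa \cite{tessla}, although our pointers are not recursive. Ordering merging runs by age is standard in determinisation \cite{safra}. The pooling in Lemma~\ref{lm:query} adapts the sunflower method \cite{er}, as used to kernelise hitting set problems \cite{fg}.

The restriction to equality matters. Suppose that in the delegation example the right may pass only to a larger value. The monitor, which now uses an order, has no counters. It can still compute the parity of a bit string by moving the right along two tracks, so its property is not first-order definable \cite{fss}. We do not know whether (1) and (2) remain equivalent for ordered values, or for sessions with repeated predicates. We also have no useful bound on the size of the policy that the construction produces.

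\appendix
\section{Deferred proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:elim}}]
Write $\alpha\ssince\beta$ for $\prev(\alpha\since\beta)$. Both $\prev$ and $\since$ can be expressed by $\ssince$, so we take it as the only temporal operator. An atom $p(\vec x)$ with arguments is equivalent to $\exists\vec y:p.\,\vec y=\vec x$, so we may assume that variables are used only in equalities. We rename bound variables as necessary.

We show by induction on the pointer $\theta$ that, for every formula $\varphi$ without pointers, $\letin{x}{\theta}{\varphi}$ is equivalent to a formula without pointers. Formulae inside $\theta$ may be assumed to have no pointers, since the pointers in them are smaller than $\theta$. Variables and constants are substituted. The pointers $\now$ and $p.i$ are handled by a guarded quantifier, with a separate case when $p$ is absent. A conditional becomes a case distinction, and a nested $\mathsf{let}$ is eliminated from the inside out.

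For $\last(\psi,\theta)$, write $[\varphi]$ for $\letin{x}{\last(\psi,\theta)}{\varphi}$ and $\langle\varphi\rangle$ for $\letin{x}{\theta}{\varphi}$. The latter can be eliminated for every $\varphi$, and we proceed by induction on $\varphi$. The operation $[\cdot]$ commutes with Boolean connectives and guarded quantifiers. If $x$ is not free in $\varphi$, there is nothing to do. For an equality $\varphi$,
\[
[\varphi]\equiv\bigl(\neg\psi\ssince(\psi\land\langle\varphi\rangle)\bigr)\lor\bigl(\neg(\top\ssince\psi)\land\varphi[x:=\bot]\bigr).
\]
Let $\varphi=\alpha\ssince\beta$, and put $\eta=\beta\lor(\alpha\land\varphi)$. At time $1$, $[\varphi]$ is false. At a later time $t$, it has the truth value that $\langle\eta\rangle$ had at $t-1$ if $\psi$ held then. Otherwise it has the truth value that $[\beta]\lor([\alpha]\land[\varphi])$ had at $t-1$. Thus
\[
[\varphi]\equiv(\neg\psi\land[\alpha])\ssince\bigl((\psi\land\langle\eta\rangle)\lor(\neg\psi\land[\beta])\bigr).
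\]

We are left with a closed formula without pointers. In it, a constant is different from every bound variable and from every other constant. Two time variables are equal exactly when no $\ssince$ lies between their binders. Replacing these equalities by truth values removes the constants and makes the time quantifiers vacuous.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:track}}]
Let $U$ have length $M$. Order the distinct values in $U(t)$ by the time since which they have been in $U$ without interruption, breaking ties by their first position in the list at that time. This order is definable, and values present at both $t-1$ and $t$ keep their relative order.

Identify $[M]=\{1,\dots,M\}$ with a subset of $D$, and let $\iota_t$ enumerate $U(t)$ in increasing order by an initial segment of $[M]$. Let $R$ be the finite set of states supported by $[M]$. For $t>1$, define a partial map $f_t$ on $R$ by
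\[
pf_t=p'\quad\text{iff}\quad\iota_{t-1}(p)\cdot h_t=\iota_t(p'),
\]
where both sides must be defined. Each of the statements ``$f_t=f$'' and ``$|U(t)|=n$'' is expressed by a formula.

We claim that no product of maps $f_t$ has a cycle of length at least two. Let $\lambda$ be an order-preserving partial injection of $[M]$. Say that injections $\iota,\iota':[M]\to D$ \emph{overlap by} $\lambda$ if $\iota(i)=\iota'(j)$ holds exactly when $\lambda(i)=j$. Call $(f,\lambda)$ \emph{realisable} if, for all such $\iota,\iota'$, there is a list of sessions $w$ with $\iota(p)\cdot w=\iota'(pf)$ for all $p$ in the domain of $f$.

Each $f_t$ is realisable with a suitable $\lambda$. To see this, pad $\iota_{t-1}$ and $\iota_t$ with new values, and note that any two pairs of injections with the same overlap differ by a renaming. Realisable pairs are closed under composition. Indeed, given $\iota,\iota''$ that overlap by the composite of $\lambda$ and $\lambda'$, put $\iota'(j)=\iota(\lambda^{-1}(j))$ or $\iota'(j)=\iota''(\lambda'(j))$ when these are defined, and use new values otherwise. The two prescriptions agree, and $\iota'$ has the required overlaps.

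Suppose that $(f,\lambda)$ is realisable and $f$ has a cycle of length $c\ge2$. As $\lambda$ preserves order, $\lambda^n$ is the same partial identity for all $n\ge M$. Choose $n\ge2M$ with $n\equiv1\pmod c$, and choose $\iota,\iota'$ that overlap by this partial identity. Realise $f^M$ from $\iota$ to $\iota'$, and then $f^{n-M}$ from $\iota'$ to $\iota$. The resulting list of sessions permutes the $\iota$-image of the cycle cyclically. This is a counter, which proves the claim.

The maps $f_t$, completed by a sink, thus form a counter-free finite automaton. So the relation $pf_{s+1}\cdots f_t=p'$ is first-order definable in $s$ and $t$, over predicates given by formulae. Every first-order statement of this sort about the history up to the present is equivalent to a formula, by the facts recalled in Section~\ref{sec:defs}. This proves (b), since the state of the actual run at time $1$ is given by a pointer and acceptance is invariant under renaming.

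For (a), fix a linear order on $R$. The \emph{origin} of a state supported by $U(t)$ is the lexicographically least pair $(s,p)$ such that a covered run leads from $\iota_s(p)$ at time $s$ to this state at time $t$. Distinct states have distinct origins. Let $P_i(t)$ be the state with the $i$-th least origin. It is a pointer by the previous paragraph.

Suppose that a covered run passes from $P_i(t-1)$ to $P_j(t)$. Each of $P_1(t),\dots,P_j(t)$ inherits its origin from a predecessor at time $t-1$. These predecessors are distinct, and their origins are at most that of $P_i(t-1)$. Hence $j\le i$. The index of a covered run never increases, so $m=|R|$ suffices.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:query}}]
Choose an integer $M\ge2$ such that $k/M$, multiplied by the number of watched variables, is at most $\varepsilon$.

Treat $\vec x_{i+1},\dots,\vec x_n$ as parameters. A \emph{partial solution} of stage $i$ at time $t$ is a sequence $t_1\le\dots\le t_i\le t$ that satisfies $\chi,\psi_1,\dots,\psi_{i-1}$ as in a solution, and satisfies $\psi_i$ throughout $(t_i,t]$. Put $\psi_n=\top$. A \emph{bundle} at time $t$ is a nonempty list of partial solutions of the same stage, together with a set of \emph{pending} variables among the watched variables of $\vec x_1,\dots,\vec x_i$. We require:
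\begin{itemize}
\item a pending variable has the same value in all members, and has reappeared in none of them by time $t$;
\item for each of the other watched variables and each sequence $(H_u)$, in at most a fraction $k/M$ of the members does that variable reappear, at any time in the history, with its value in $H_u$ from its binding until just before its reappearance.
\end{itemize}
The \emph{start} of a bundle is the earliest start of a member. One bundle \emph{dominates} another if its start is no earlier, and each of its pending variables is pending in the other with the same value. Domination is transitive. A partial solution in which nothing has reappeared is a bundle by itself, with all its watched variables pending.

We construct, for each stage, finitely many bundle pointers such that every partial solution in which nothing has reappeared is dominated by one of them. Each pointer has a fixed length and a fixed set of pending variables, and may be undefined.

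At a time $a$, take the bundles of stage $i-1$ with $\vec x_i$ bound to $\vec\theta_i(a)$. Extend their members by $t_i=a$, and make the new watched variables pending. For $i=1$, take instead the single sequence $t_1=a$ if it satisfies $\chi$. Call the resulting bundles \emph{arrivals} at $a$. An arrival at $a$ is \emph{alive} at $t\ge a$ if $\psi_i$ holds throughout $(a,t]$ and none of its pending values occurs there. It is then a bundle at time $t$. A partial solution at $t$ in which nothing has reappeared is dominated by an arrival at $t_i$ that is alive at $t$. It therefore suffices to prove the following.

\medskip\noindent\emph{Claim.} For a pointer giving arrivals with pending set $P$, there are finitely many bundle pointers such that every alive arrival is dominated by one of them.

\medskip
We use induction on $|P|$. Identify an arrival with its time. Rank arrivals by their starts, with later starts higher, and break ties by time of arrival.

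Let $A^0_t$ consist of the arrivals alive at $t$ that are not outranked by an alive arrival with the same pending values. This set is definable. Given $a$, bind its pending values and its rank, and look backwards for a higher arrival with these values for as long as $\psi_i$ holds and the values do not occur. Alive arrivals with the same pending values die together, so $A^0_t\subseteq A^0_{t-1}\cup\{t\}$.

List the subsets of $P$ as $K_0=P,K_1,\dots,K_m=\emptyset$, in order of non-increasing size. We define sets $A^0_t\supseteq A^1_t\supseteq\dots\supseteq A^m_t$ by formulae, such that $A^j_t\subseteq A^j_{t-1}\cup\{t\}$ and
\begin{equation}
\label{eq:deg}
\text{at most $M^j$ members of $A^j_t$ have any given values on $K_j$.}
\end{equation}
For $j=0$ this has been done. Let $j\ge1$ and $a\in A^{j-1}_t$. Let $b$ be the last time up to $a$ at which $\psi_i$ fails or one of the values of $a$ on $K_j$ occurs, and let $b=1$ if there is none. No such thing happens in $(b,t]$. For $u\ge b$, the \emph{rivals} of $a$ at $u$ are the members of $A^{j-1}_u$ that outrank $a$ and agree with it on $K_j$. For $u<b$ there are no rivals. Put $a$ into $A^j_t$ if it has fewer than $M^j$ rivals at every time $u\le t$.

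The inclusion $A^j_t\subseteq A^j_{t-1}\cup\{t\}$ is immediate. Property \eqref{eq:deg} holds because, among more than $M^j$ members that agree on $K_j$, the lowest would have $M^j$ rivals at $t$.

For definability, bind $b$, the rank of $a$ and its values as parameters. A rival at time $b$ must have arrived at $b$, since earlier arrivals with these values are dead then. So the set of rivals at $u$ is contained in the set of rivals at $u-1$ together with $u$. By Lemma~\ref{lm:list}, we can list the rivals up to and including the first time at which there are $M^j$ of them. We can thus detect that time and, if it exists, retrieve the $M^j$ rivals by pointers.

By \eqref{eq:deg}, $|A^m_t|\le M^m$ at all times. So Lemma~\ref{lm:list} lists $A^m_t$, and the corresponding bundles are given by pointers.

Now consider an arrival $a\in A^m_{t-1}\cup\{t\}$ that lies in $A^0_t$ but not in $A^m_t$. Let $j$ be least with $a\notin A^j_t$. Let $u\le t$ be the first time at which $a$ had $M^j$ rivals for this $j$. Concatenate the lists of these rivals, and declare $K_j$ pending. We check that the result is a bundle at time $t$.
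\begin{itemize}
\item The rivals were alive at $u\ge b$. Hence $\psi_i$ has continued to hold, and the common values on $K_j$ have not reappeared.
\item Let $z\in P\setminus K_j$. The set $K_j\cup\{z\}$ precedes $K_j$ in our list, so by \eqref{eq:deg} at most $M^{j-1}$ of the rivals share any one value of $z$. In all members, $z$ was bound by time $u$ and had not reappeared by then. It can therefore violate the second requirement on bundles only if its value lies in $H_u$. This affects at most $kM^{j-1}$ of the $M^j$ rivals, whose lists have equal length.
\item For the variables outside $P$, the bound $k/M$ is preserved by concatenation.
\end{itemize}
The new bundle dominates $a$, because the rivals outrank $a$. Regard these bundles as arrivals at $t$. They are given by finitely many pointers, with pending sets smaller than $P$, and we apply the induction hypothesis to each of these pointers.

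An arrival alive at $t$ is dominated by some $a\in A^0_t$, and $a$ belongs to $A^0$ throughout $[a,t]$. Either $a\in A^m_t$, or a new arrival dominating $a$ was created at the first time in $[a,t]$ at which $a$ was outside $A^m$. That arrival is still alive at $t$. This proves the claim.

\medskip
Finally, the arrivals of stage $n$ at time $e$ are lists of solutions ending at $e$. Repeat them to a common length, and select a defined one with the latest start. Domination gives (ii). The pending variables have not reappeared by time $e$, and a union bound over the other watched variables gives (i).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:search}}]
We describe finitely many queries with two properties. Every solution describes a forgetful run, with a report that passes the test, whose cuts are the watched values and their binding times. Moreover, every run $\rho$ as in (ii) gives a genuine solution starting at $s$.

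Consider such a run $\rho$, with its set $Z$ and its marks. Discard from $Z$ the constants $\star_i$, which the scheme lists anyway. Discard also the values that neither occur in $[s,e]$ nor appear in any $\vec\theta(u_l)$; by hypothesis $\rho$ does not hold them. Let $z_1,\dots,z_m$ be the remaining values that are held by $\rho$ or occur in $[s,e]$. Let $a_j$ be the last time in $[s,e]$ at which $z_j$ occurs in the session, or which is a mark $u_l$ with $z_j$ in $\vec\theta(u_l)$. At time $a_j$, the value $z_j$ is given by one of finitely many pointers.

Let $\sigma_t$ be $\rho_t$ with $z_j$ replaced by $\gamma_j$ for all $j$ with $a_j<t$. Since $z_j$ does not occur in $(a_j,e]$, this is a forgetful run with cuts $(z_j,a_j)$. It has the same report as $\rho$.

Split $[s,e]$ after each $a_j$. On each resulting interval, $\sigma$ is a run. By the definition of simplicity, it is covered by the list consisting of the ghosts, the $z_j$ that are cut at or after the end of the interval, and the pointers of the scheme applied to these $z_j$ and $\bot$. By Lemma~\ref{lm:track}(a), $[s,e]$ therefore splits into boundedly many stretches, on each of which $\sigma$ equals one of finitely many state pointers. Apart from the global parameters, the arguments of that pointer are values cut at or after the end of the stretch.

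Let $t_1<\dots<t_n$ consist of the first and last times of all stretches, the marks, and the times of the reported states. At each $t_i$ bind:
\begin{itemize}
\item the current time and the previous time;
\item the contents of the session, and $\vec\theta$;
\item the values cut at $t_i$, which are the watched variables;
\item the state given by the pointer of the stretch;
\item the outcomes of comparing the times bound here with one another, and the current time with all the times bound at later points.
\end{itemize}
Each of these depends only on variables bound later and on pointers evaluated at $t_i$.

If $t_i$ and $t_{i+1}$ lie in one stretch, with pointer $P$, let $\psi_i$ say that $P$ is obtained from its previous value by reading the current session. Otherwise let $\psi_i=\top$. Let $\chi$ say the following:
\begin{itemize}
\item successive points in different stretches are adjacent times, and their states are related as in a forgetful run;
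\item the first state holds no ghost, and the cut values are distinct and are neither ghosts nor constants $\star_i$;
\item every time in $\vec\theta(u_l)$ that lies in $[t_1,u_l]$ is one of the $t_i$;
\item the requirements on a report are met, and the report passes the test.
\end{itemize}
Any remaining comparison between times that the test needs can be bound at the later of the two marks or points concerned, or at the earlier one, where one of the two times is not in the future. All of the conditions above then depend only on equalities among bound variables and constants.

There are finitely many possibilities for the number of points, their roles, and the pointers used. This gives the required queries. Apply Lemma~\ref{lm:query} to each, repeat the lists to a common length, and select a defined list whose earliest start is latest. The reports are obtained from the solutions by pointers, and (ii) follows.

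For (i), put $H_t=\supp\rho_t$, and $H_t=\emptyset$ outside the domain of $\rho$. If $\rho_{v_j-1}$ holds $z_j$, then $\rho$ holds $z_j$ throughout $[a_j,v_j)$, since $z_j$ does not occur in $(a_j,v_j)$. So whenever $\rho$ obstructs the forgetful run, $(H_t)$ obstructs the solution.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:dec}}]
Compute the minimal monitor. For a fixed $c$, the existence of a counter of length $c$ is a reachability question among the finitely many orbits of $Q^{2c}$, and so is decidable. Check first for $c=2$. If there is no such counter, Lemma~\ref{lm:twins} applies, and we compute a bound on the length of any counter.

By Ramsey's theorem, there is a computable $N$ such that any $N$ distinct states contain twins. Indeed, among sufficiently many states there are three with the same label, whose codes have the same pattern of equalities in each of the three pairs. A value shared by two of these codes then occupies the same coordinate in all three.

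Let $(q_i)_{i\in\mathbb Z/c}$ be a counter. Suppose that at least $\alpha c$ of its states hold all of $j$ given values, and call these states \emph{good}. Put $\ell=\lceil2N/\alpha\rceil$, and suppose that $c\ge\ell$. At least $\alpha c/2$ of the cyclic windows of length $\ell$ contain $N$ good states, and hence good twins. So for some $0<g<\ell$, there are at least $\alpha c/(2\ell^2)$ indices $i$ for which $q_i$ and $q_{i+g}$ are good twins.

These pairs lie along two runs on a common history. By Lemma~\ref{lm:twins}, a maximal disjoint family of the petals of these $q_i$ has fewer than $B$ members, so some set of at most $Bk$ values meets all of them. The $j$ given values lie in no petal. Hence at least $\alpha c/(2\ell^2Bk)$ states hold $j+1$ common values.

Start with $j=0$ and $\alpha=1$. The argument cannot be repeated $k+1$ times, since a state holds at most $k$ values. So $c$ is smaller than one of $k+1$ computable numbers $\ell$. Counter-freeness is therefore decidable. When it holds, every step in the proof of Theorem~\ref{thm:main} is effective.
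\end{proof}

\end{document}
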